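# The Price of Polynomial Time in Shotgun Assembly

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many more reads a polynomial-time assembler needs than maximum likelihood. The genome is an arbitrary circular sequence of length $G$, and error-free reads of length $L$ are sampled uniformly at a known rate. The answer depends on the copy number $B$, the largest number of occurrences of a word of length $L$.

A factor $O(\min\{B,G^{1/3}\}\log G)$ always suffices. Unless $\mathrm{NP}=\mathrm{RP}$, the exponent is optimal: for $\beta\le1/3$ and genomes with $B\le G^\beta$, no factor $G^{\beta-\eta}$ suffices. The hard genomes contain long tandem arrays, and maximum likelihood recovers them with high probability but by a small margin.

When $B=1$, a factor $1+\eta$ suffices for all error probabilities below a constant depending only on $\eta$, however the shorter repeats are arranged. For these genomes this removes the factor of about three that earlier guarantees lose on triple repeats. The result extends to a bounded number of repeats of length at least $L$, with a generalized bridging condition added to the benchmark.

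## 1 Introduction

### 1.1 Problem statement

Shotgun sequencing reads short pieces of a genome at random locations and leaves an algorithm to put them together. The usual formulations of this task are NP-hard [9], but the hard instances may be atypical [10].

Bresler, Bresler and Tse [3] made the question statistical. They asked when the reads allow complete reconstruction, and whether an efficient algorithm succeeds as soon as they do. Extending work of Ukkonen [14] and Pevzner [11], they gave necessary conditions and an algorithm, MultiBridging, that nearly meets them on many real genomes.

Their bounds differ on triple repeats. The necessary condition asks that a read bridge one copy, while the algorithm needs all three bridged, which costs a factor of about three in reads. The overlap-based algorithm of [13] has the same requirement, and triple repeats also limit the guarantees for partial assembly [12]. Bankevich [1] recently computed optimal contigs when ranges for the read multiplicities are supplied and the number of chromosomes is unconstrained. These results leave open whether an efficient assembler can be optimal, or nearly so, on every genome.

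We use the Poisson form of the model in [3]. The genome $s$ is a circular sequence of length $G$ over four letters, and is not a power of a shorter sequence. Each position independently yields a Poisson($\lambda$) number of error-free reads of length $L\ge2$. Let $N$ be the number of reads. The rate $\lambda$ is known and $G$ is not.

If $m_{s'}(w)$ counts the occurrences of the $L$-mer $w$ in $s'$, the likelihood of $s'$ is proportional to
$$\Lambda(s')=e^{-\lambda|s'|}\prod_{\text{reads }r}m_{s'}(r).$$
Let $\varepsilon_{\rm ML}(\lambda)$ be the probability that some $s'\ne s$ has $\Lambda(s')\ge\Lambda(s)$. The *price* of an assembler is the factor by which $\lambda$ must grow for it to match this error probability.

Polynomial time means polynomial in $NL$ and $1/\lambda$. Where likelihoods are compared exactly, we take $e^{-\lambda}$ to be rational.

### 1.2 Results

Let $B=\max_w m_s(w)$.

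* **Efficient assembly can be far from optimal.** Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time assembler has price $G^{\beta-\eta}$ on all genomes with $B\le G^\beta$, for any $0<\eta<\beta\le1/3$ (Theorem 1).
* **This exponent is tight.** One polynomial-time assembler has price $O(\min\{B,G^{1/3}\}\log G)$ on every genome, for $\varepsilon_{\rm ML}\le1/2$ and up to an additive error $1/G$ (Theorem 2).
* **Triple repeats shorter than a read are not the cause.** If $B=1$, the price is $1+\eta$ once the target error is small in terms of $\eta$ alone. With $k$ repeats of length at least $L$, the same factor is attained in time $(NL)^{O(k+1)}$, relative to maximum likelihood together with a generalized bridging condition (Theorem 3).

The last result needs a different analysis from [3]. Our algorithm is not guaranteed to succeed on every sample that determines the genome. We show instead that each local configuration that could defeat it is essentially no more probable than some *other* configuration that makes the reads ambiguous.

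Section 2 gives the lower bounds, Section 3 the algorithms, and Section 4 the remaining questions. Proofs are in the appendices.

## 2 Lower bounds

### 2.1 Rearrangements

The de Bruijn graph has all words of length $L-1$ as vertices and all words of length $L$ as edges. The genome is a closed walk with vertices $v_t=s[t..t+L-2]$, and position $t$ is its step from $v_t$ to $v_{t+1}$. A *link* is any walk in this graph. For $d\le L-1$, a link of length $d$ from $x$ to $y$ exists exactly when they overlap in $L-1-d$ letters, and it is then unique. Longer links always exist.

The *window* $[a,b]$ is the stretch of $s$ from $v_a$ to $v_b$. It has length $b-a$ and contains the positions $a,\dots,b-1$. Its *word* is $s[b..a+L-2]$, which is empty if $b-a\ge L-1$. Larger windows thus have shorter words.

A window is *vacant* if no read was sampled at its positions; in the language of [3], its word is unbridged. Two windows *meet* if they intersect as closed intervals modulo $G$. They *match* if they have the same length and word. A window $[a,b]$ is a *shortcut* if some link from $v_a$ to $v_b$ is shorter than $b-a$. The definitions give two facts.

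* **(W1)** If $I$ matches $I+o$, then every $J\supseteq I$ matches $J+o$, and a link of length $|I|$ runs from the left end of $I$ to the right end of $I+o$.
* **(W2)** If $I$ matches $I+\pi$ with $\pi>0$, the window of length $|I|+\pi$ starting at the left end of $I$ is a shortcut. So is every window of length at least $L$.

A *rearrangement* cuts out some vacant windows, no two of which meet, and joins the remaining pieces by links into one closed walk of length at most $G$. The cyclic order of the pieces, or the length of some link, must differ from that in $s$. A sample is *rigid* if it is nonempty and admits no rearrangement.

Coverage gaps and unbridged interleaved or triple repeats are the standard sources of rearrangements. When $B=1$, a rearrangement spells a different sequence that contains every read and is no longer than $s$. Hence
$$\Pr(\text{not rigid})\le\varepsilon_{\rm ML}(\lambda)\qquad\text{if }B=1.\tag{1}$$

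We need a refinement of the triple-repeat condition that accounts for two copies agreeing further than the third. A *triangle* consists of windows $D,D'$ that match $D+o$ and $D'+o'$ respectively, with $0,o,o'$ distinct modulo $G$. Its *hull* $H$ is the smallest window containing $D$ and $D'$, and its *size* is
$$|H|+\max\{|H|,\ |D|+|D'|\}.$$

**Lemma 1.** *Label a triangle so that $0<o<o'<G$, and write $D=[a,b]$, $D'=[a',b']$, $H=[a_0,b_0]$. If*
$$I_1=[a,\max(a,b')],\qquad I_2=[a_0,b]+o,\qquad I_3=[a',b_0]+o'$$
*are vacant, the sample is not rigid. Their total length is at most the size of the triangle.*

The case $D=D'$ is an unbridged triple repeat.

### 2.2 Computational bound

**Theorem 1.** *Fix $0<\eta<\beta\le1/3$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time assembler has the following property: whenever $B\le G^\beta$ and $\varepsilon_{\rm ML}(\lambda)\le0.01$, it returns $s$ with probability at least $1/2$ from a sample at rate $G^{\beta-\eta}\lambda$.*

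*This remains true if the assembler is told $G$, and if we restrict to instances where the reads at rate $\lambda$ cover $s$ with probability at least $0.99$.*

The hard genome has many tandem arrays, each of which could be attached at several sites. The reads miss the junctions, but they sample the repeated units heavily. Each attachment removes a few occurrences of heavily sampled words, and minimizing this loss is an exact cover problem.

These genomes have unbridged triple repeats. Rearranging one of them need not give a tie in likelihood, because the words it destroys may have been sampled at other copies.

## 3 Towards optimal assembly

### 3.1 A $K$-mer algorithm for every genome

The $K$-mer graph of a sample has the observed $K$-mers as edges. Condensing it contracts every edge whose tail has out-degree one and whose head has in-degree one. A *leaf cycle* is a simple cycle such that exactly one other edge leaves its vertices and exactly one enters them.

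The first algorithm adds copy-number estimation by likelihood, as in [8], to the de Bruijn algorithm of [3].

**Algorithm 1 (LoopCount).** Input: a sample at rate $\lambda'$, and a rate $\lambda\le\lambda'$.

1. Thin a copy of the sample to rate $\lambda$. All likelihoods refer to this copy.
2. For each $K=2,\dots,L$:
   * Condense the $K$-mer graph of the full sample and let $s_0$ be the sequence of an Euler tour. Skip $K$ if there is none.
   * Find the leaf cycles $C_i$ of the uncondensed graph that have length at least $L-K$.
   * Choose integers $c_i\ge0$ maximizing the likelihood of the $L$-mer multiplicities $m_{s_0}+\sum_ic_im_{C_i}$. Record a sequence with these multiplicities.
3. Return the most likely recorded sequence.

**Theorem 2.** *LoopCount runs in polynomial time. If $\varepsilon_{\rm ML}(\lambda)\le1/2$ and*
$$\lambda'\ge1000\,\lambda\min\{B,G^{1/3}\}\ln G,$$
*its error probability is at most $\varepsilon_{\rm ML}(\lambda)+1/G$.*

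### 3.2 Splicing a greedy cycle cover

The *start* and *end* of a read are its first and last $L-1$ letters. A link of length $d\le L-1$ spells a string, so its windows $[a,b]\subseteq[0,d]$ have words as above. The *word of the link* is that of $[0,d]$, which is the overlap.

Step 1 below is the greedy cycle cover of Blum et al. [2]. Step 3 uses the idea of the hierarchical graph of substrings; see [4].

**Algorithm 2 (Splice).** Input: the distinct reads.

1. Repeatedly choose a shortest link from an unused end to an unused start. Cycles are allowed, and ties are broken arbitrarily.
2. In each link, mark every window whose word is the word of another link. *Keep* the marked windows that neither properly contain nor are properly contained in another marked window of that link. If none is kept, keep the whole window.
3. Make a graph with a node for each read and each kept word. Replace each link by a path between its two reads through its kept words, from left to right. Label each step with the letters it appends.
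4. Return the sequence spelled by an Euler tour, if one exists.

**Theorem 3.** *For every $0<\eta\le1$ there is $\varepsilon_0>0$ such that the following holds for all $s,L,\lambda$ and $\varepsilon\le\varepsilon_0$. Suppose a sample at rate $\lambda$ is rigid with probability at least $1-\varepsilon$. Then, with probability at least $1-\varepsilon$ over a sample at rate $(1+\eta)\lambda$:*

*(a) if $B=1$, Splice returns $s$;*

*(b) if $s$ has at most $k$ maximal repeats of length at least $L$, counted as pairs of occurrences, then $s$ belongs to a list computed from the reads and $k$ in time $(NL)^{O(k+1)}$.*

### 3.3 Gap to lower bound

Theorems 1 and 2 determine the exponent of the worst-case price, assuming $\mathrm{NP}\ne\mathrm{RP}$. It is $\min\{\beta,1/3\}$ on genomes with $B\le G^\beta$.

For $B=1$, inequality (1) and Theorem 3(a) give price $1+\eta$. The constant $\varepsilon_0$ does not depend on $G$ or $L$, or on the number, nesting or periodicity of the repeats. In case (b), returning the most likely member of the list gives error at most $\varepsilon+\varepsilon_{\rm ML}((1+\eta)\lambda)$.

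## 4 Discussions and extensions

The results separate two difficulties. The loss that triple repeats cause for MultiBridging can be removed when long repeats are few. The loss caused by high copy number is a matter of computational complexity. Three limitations remain.

**Confidence.** In Theorem 1, maximum likelihood is right with probability $1-o(1)$, but some competitors have likelihood ratio $1-o(1)$. The theorem concerns matching maximum likelihood. It gives no gap against a benchmark that must also reject every competitor with confidence.

**Many long repeats.** For $B=2$ and an unbounded number of long repeats, we prove only the logarithmic bound of Theorem 2. We have not removed the dependence on $k$ in Theorem 3(b).

**Exact length.** Theorems 2 and 3 compare with assemblers that do not know $G$ exactly. Knowing it can rule out rearrangements that shorten the genome.

## A Proofs of the lower bounds

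### A.1 Proof of Lemma 1

The lengths sum to $|H|+\max\{b-a',|D|+|D'|\}$, which is at most the size.

Write $I_i=[x_i,y_i]$ and $I_4=I_1+G$. By (W1), the matches of $D$, of $H+o$ with $H+o'$, and of $D'$ give links from $x_i$ to $y_{i+1}$ for $i=1,2,3$. If $b'<a$, we extend the third link along $s$. These links are shorter than $y_{i+1}-x_i$ by $o$, $o'-o$ and $G-o'$ respectively.

If $y_i\ge x_{i+1}$ for some $i$, then $[x_i,y_{i+1}]$ is a vacant shortcut. Otherwise the links join the three pieces $[y_i,x_{i+1}]$ in the opposite cyclic order, with total length $G$. In both cases the sample is not rigid. ∎

### A.2 Proof of Theorem 1

We reduce from Exact Cover by 3-Sets, with the promise of at most one solution. SAT reduces to Exact Cover by 3-Sets preserving the number of solutions [6]. By [7], a randomized polynomial-time algorithm that finds the promised solution with constant probability therefore implies $\mathrm{NP}=\mathrm{RP}$.

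Let the universe have $3q$ elements, each in some set. Let $n$ exceed the total number of elements and sets, and take $n$ large and even. Put
$$B=L=n^{\lceil7\beta/\eta\rceil},\qquad P=\lceil B^{1/\beta-1}\rceil\ge B^2,\qquad\lambda=n^4/B.$$

**The cycles.** We build circular words of length $P$: one *backbone*, and one *array* for each element. Each set $\{e_1,e_2,e_3\}$ has its own *core* $X$ of length $L-3$, and four *ports*:

| Port | Placed on | Word |
|---|---|---|
| 0 | backbone | $\mathtt{AA}X\mathtt{AA}$ |
| 1 | array $e_1$ | $\mathtt{CA}X\mathtt{CA}$ |
| 2 | array $e_2$ | $\mathtt{AC}X\mathtt{CC}$ |
| 3 | array $e_3$ | $\mathtt{CC}X\mathtt{AC}$ |

Ports on one cycle are separated by at least $P/(2n)$ letters. The cores and all remaining letters are uniformly random.

With probability $1-o(1)$, two distinct occurrences of a word of length $L/2$ always lie inside ports of one set, at equal offsets. To see this, compare two stretches that are not of this form. If they align a core letter with itself, they include two unequal flanks. Otherwise their equality imposes at least $L/2-4$ equations between distinct random letters, with each letter in at most two. This has probability at most $4^{-(L/4-2)}$, and a union bound applies. Fix words with this property.

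Port $i$ is a path $\ell_i\to c_i\to r_i$ in the de Bruijn graph. These twelve vertices are distinct, so our circular words are disjoint simple cycles. The twelve vertices also support eight *cross edges*:
$$\ell_0c_1,\ \ \ell_1c_0,\ \ \ell_2c_3,\ \ \ell_3c_2,\qquad c_3r_0,\ \ c_2r_1,\ \ c_1r_2,\ \ c_0r_3.$$
Call the port edges and cross edges *site edges*. Let $\Gamma$ consist of the cycles and all cross edges.

A walk shorter than $L/2$ between vertices of $\Gamma$ stays in $\Gamma$. Indeed, its endpoints overlap in at least $L/2$ letters. So it either follows one cycle, or spells part of the string that follows one cycle up to a core and another cycle after it. All edges of such a string lie in $\Gamma$.

**The genome.** Let $m^0$ be $B$ on array edges, $1$ on backbone edges and $0$ elsewhere. For each set of the exact cover, subtract one from the four edges of ports 0 and 2, and add one along $\ell_0c_1r_2$ and $\ell_2c_3r_0$. Call the result $m$.

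Each array is entered once and left once, so exactly one closed walk $s$ has multiplicities $m$. It has copy number $B$ and length $G=(3qB+1)P$, and $B\le G^\beta$. Since $\lambda L=n^4$, the reads cover $s$ with probability $1-o(1)$.

**A typical sample.** Let $Y(I)$ count the reads on a set $I$ of edges. For a stretch $I$ of non-site edges of multiplicity $b\in\{1,B\}$, changing that multiplicity by $\pm1$ changes the log-likelihood by
$$\phi_\pm(I)=Y(I)\ln(1\pm1/b)\mp\lambda|I|,$$
where $0\ln0=0$. The Poisson generating function gives
$$\mathbb E\,e^{\phi_\pm(I)/2}=e^{-\lambda|I|(\sqrt{b\pm1}-\sqrt b)^2/2}\le e^{-\lambda|I|/(16b)}.$$
There are polynomially many stretches. So with probability $1-o(1)$:

1. $\phi_\pm(I)\le n-\lambda|I|/(8b)$ for every such $I$;
2. each port edge of an array has between $(1-\frac1{10n})n^4$ and $(1+\frac1{10n})n^4$ reads;
3. no other site edge has a read.

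Assume these hold, and let a sequence with multiplicities $m'$ be at least as likely as $s$. We show that $m'=m$.

**Only site edges can change.** Decompose the circulation $m'-m$ into signed simple circuits, each agreeing with it in sign on every edge. By concavity, the total change in log-likelihood is at most the sum of the changes made by the parts separately.

Take as one part the sum of all circuits that use only site edges. It preserves length and cannot raise an array's port edge above $B$, so it gains $O(n\lambda)<1$. Circuits disjoint from $\Gamma$ lose likelihood.

Consider any other circuit, and let it make $j$ excursions outside $\Gamma$. Each excursion adds at least $L/2$ unobserved edges. The circuit has at most $j+4n$ stretches of non-site edges of $\Gamma$, and its site edges gain at most $1$ in total.

* If $j\ge1$, its gain is at most $1+(j+4n)n-jn^4/2$.
* If $j=0$, it contains a whole stretch between consecutive ports, so its gain is at most $1+4n^2-n^3/16$.

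Both bounds are below $-1$, so no such circuit occurs. Since $m'$ is connected and contains the reads, no circuit disjoint from $\Gamma$ occurs either. Thus $m'=m$ off the site edges, and the two lengths are equal.

**The sites encode an exact cover.** At one site, let $x_i$ be the value of $m'$ on the cross edge leaving $\ell_i$, and $y_i$ its value on the cross edge entering $r_i$. The port edges of the arrays fall short of $B$ by a total *deficit* $\delta=\sum_{i=1}^3(x_i+y_i)$.

By properties 2 and 3, each unit of deficit costs at least $(1-\frac1{10n})\lambda$ in log-likelihood. The $2q$ units in $s$ cost at most $(1+\frac1{10n})\lambda B/(B-1)$ each. So the deficits of $m'$ sum to at most $2q$.

Flow conservation at the vertices $c_i$ gives
$$x_0-x_1=x_2-x_3=y_0-y_3=y_2-y_1=:t.$$
The four pairs of variables join the cycles of ports $\{0,1\}$, $\{2,3\}$, $\{0,3\}$ and $\{1,2\}$ respectively. Let $\rho\le3$ be the size of a spanning forest of the joins in use.

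If $t=0$, each join in use contributes to the deficit, so $\rho\le\delta$. If $t\ne0$, then $\delta\ge2$, with equality only when $x_0=x_2=y_0=y_2=1$ and the other variables vanish. This is the pattern of a chosen set. Hence $\rho\le3\delta/2$, with equality only for that pattern or for a site with no cross flow.

Connecting $3q+1$ cycles requires $\sum\rho\ge3q$. So exactly $q$ sites carry the pattern, the others carry no cross flow, and the $q$ sets cover the universe. The exact cover is unique, so $m'=m$. We have proved $\varepsilon_{\rm ML}(\lambda)=o(1)$.

**Simulation.** Our parameters give $\lambda':=G^{\beta-\eta}\lambda=O(n^{-2})$. Poisson samples with means $\lambda'm$ and $\lambda'm^0$ can be coupled to agree except with probability $8q\lambda'=o(1)$.

Neither $m^0$ nor $G$ depends on the solution. We can therefore run the assembler on a sample from $m^0$, read the chosen sets off its output, and verify them. This finds the exact cover with probability at least $1/2-o(1)$. ∎

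## B Proof of Theorem 2 (LoopCount)

We use the transposition theorem [11]: any two Euler tours of a directed multigraph are related by a sequence of moves, each of which cuts the tour at three or four vertex visits and reorders the pieces.

We also use the following observation.

**(∗)** Suppose a closed walk is the only one with its edge multiplicities. Split it into *return walks* at all visits to one vertex or edge. Then all but at most one of these walks are equal, since otherwise they would have two different cyclic arrangements.

**Bounding the copy number.** Since $\varepsilon_{\rm ML}<1$, the genome is determined by $m_s$. Suppose $B\ge3$, and apply (∗) to an edge of multiplicity $B$. Then $s$ contains $B-1$ consecutive copies of a closed walk $C$, of length $P\le G/(B-1)$. Every edge of $C$ occurs once in $C$ and has multiplicity $B-1$ or $B$.

The number $Y$ of reads on $C$ at rate $\lambda$ is Poisson with mean at least $\lambda P(B-1)$. For $s$ to beat both the sequence with one more copy of $C$ and the one with one fewer, we need
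$$\lambda P(B-2)<Y<\lambda P(B+1).$$
A Poisson variable takes each positive value with probability at most $\min\{1/e,(\mathbb EY)^{-1/2}\}$. Thus $1/2\le1/e+3\sqrt{\lambda P/(B-1)}$, which gives
$$B\le2+23\sqrt{\lambda G}.\tag{2}$$

**Choosing $K$.** Put $h=\lfloor2\ln G/\lambda'\rfloor$. We claim that $\lambda Bh\le1/20$. This is immediate if $h=0$ or $B\le G^{1/3}$. Otherwise $\lambda'\le2\ln G$ forces $\lambda\le G^{-1/3}$. Then (2) gives $B\le25G^{1/3}$, and the claim follows.

Any $4h$ given $L$-mers are therefore all unobserved at rate $\lambda$ with probability at least $e^{-1/5}>1/2$. It follows that:

**(∗∗)** No sequence $s'\ne s$ of length at most $G$ retains all but $4h$ of the $L$-mer occurrences of $s$.

Changing a single letter shows that $L>4h$. Let $K=L-h$. With probability at least $1-Ge^{-\lambda'(h+1)}\ge1-1/G$, the full sample contains every $K$-mer of $s$. Assume it does.

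An $L$-mer is a path of $h+1$ edges in the $K$-mer graph, so a transposition there destroys at most $4h$ occurrences. By (∗∗) and the transposition theorem, $s$ is the only closed walk with its $K$-mer multiplicities.

**Structure of the $K$-mer graph.** Let a vertex $v$ be visited $b\ge3$ times. By (∗), the walk is $C^{b-1}W$ for return walks $C,W$ at $v$, and $W\ne C$ because $s$ is not a power.

If a vertex $y\ne v$ occurred twice in $C$, at least two return walks at $y$ would contain $v$ and at least two would not. This contradicts (∗), so $C$ is a simple cycle.

Suppose $W$ visits a vertex $y\ne v$ of $C$. Consider three return walks at $y$, each containing $v$ once: the rotation of $C$, the walk ending at the first visit of $W$ to $y$, and the walk starting at its last visit.

* If $W$ visits $y$ more than once, (∗) forces exactly two visits and makes all three walks equal.
* If $W$ visits $y$ once, two of the three walks are equal. If these are the last two, comparing their parts before and after $v$ shows that both are the rotation of $C$.

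So every visit of $W$ to $C$ lies in an initial or final part of $W$ that runs along $C$. Hence $C$ is a leaf cycle, entered once and left once.

Distinct cycles obtained in this way are disjoint, since otherwise one would contain the other's exit edge, which is traversed only once. Each has length at least $h$: deleting one turn destroys at most $|C|+h$ occurrences, and (∗∗) applies.

Delete turns until the stay on each such cycle $C$ has length in $[|C|,2|C|)$. The resulting walk $s_0$ uses every edge and visits every vertex at most twice. It is the only walk with its multiplicities, because the turns could be reinserted into any other.

An edge that $s_0$ uses twice is the only edge out of its tail and into its head, so it is contracted in condensing. As in [3, Theorem 3], $s_0$ is thus the Euler tour of the condensed graph.

**The final optimization.** Every closed walk using all edges makes a full turn on each leaf cycle. If that cycle $C_i$ has length at least $h$, the walk shares an $(L-1)$-mer with it, and inserting a turn adds exactly $m_{C_i}$. So every vector considered in Step 2 belongs to a single circular sequence, and $m_s$ is among these vectors. The algorithm therefore returns $s$ whenever maximum likelihood succeeds on the thinned sample.

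A leaf cycle is determined by its branching vertex and one edge, so leaf cycles are easy to list. If two of them meet, each contains the other's entry and exit edges; they then form the whole graph and there are no others. The $c_i$ can thus be optimized separately, or as one pair. Values above $N/\lambda+1$ only lower the likelihood, so the search is polynomial. ∎

## C Proof of Theorem 3 (Splice)

We first bound the number of repeat patterns in $s$. We then define *defects* and show that they are rare. Finally, we show that Splice is correct on rigid samples with no defect.

### C.1 Counting repeat patterns

In C.1 and C.2, assume that a sample at rate $\lambda$ is non-rigid with probability at most $\varepsilon\le1/2$. In these two subsections, lengths and distances are measured in units of $1/\lambda$.

Divide the circle into *cells* of $\lceil1/\lambda\rceil$ positions, one of which may be shorter. A cell has diameter at most $1$, and an arc of length $\ell$ meets $O(1+\ell)$ cells. The cell of a window is that of its left end.

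All lengths below are $O(\tau)$, with $\tau\ge1$. We write $x\lesssim y$ for $x\le\kappa\tau^\kappa y$, with $\kappa$ an absolute constant. In particular, we may fix the integer ceilings of any bounded number of lengths.

**Lemma 2.** *Let $\mathcal F$ be a set of $r$-tuples of cells, $r\le3$. Suppose each tuple comes with windows $I_1,\dots,I_r$ whose vacancy prevents rigidity, where $|I_j|\le\ell_j$ and $I_j$ lies within $O(\tau)$ of the $j$th cell. Suppose that for every nonempty $J\subseteq\{1,\dots,r\}$, at most $\Delta\exp(\sum_{j\notin J}\ell_j)$ tuples have any given cells in the coordinates $J$. Then $|\mathcal F|\lesssim\varepsilon\Delta\exp(\sum_j\ell_j)$.*

*Proof.* For each tuple let $A$ be the set of positions in its windows, and let $Z=\sum_Ae^{|A|}\mathbf 1\{A\text{ vacant}\}$. Then $\mathbb EZ=|\mathcal F|$ and $\mathbb EZ^2=\sum_{A,A'}e^{|A\cap A'|}$.

Fix $A$ and the nonempty set $J$ of windows of $A'$ that intersect it. There are $\lesssim1$ choices for their cells, and $|A\cap A'|\le\sum_{j\in J}\ell_j$. So $\mathbb EZ^2\le|\mathcal F|^2+|\mathcal F|R$, where $R\lesssim\Delta\exp(\sum_j\ell_j)$.

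By Cauchy–Schwarz, $\varepsilon\ge\Pr(Z>0)\ge|\mathcal F|/(|\mathcal F|+R)$. Hence $|\mathcal F|\le2\varepsilon R$. ∎

**Lemma 3.**

*(a) The shortcuts of length at most $\ell$ lie in $\lesssim\varepsilon e^\ell$ cells.*

*(b) The windows of a given length $\ell$ with a given word lie in $\lesssim e^\ell$ cells.*

*(c) Given a cell, the windows that match some window of length at most $\ell$ within $O(\tau)$ of it lie in $\lesssim e^\ell$ cells.*

*Proof.* Part (a) is Lemma 2 with $r=1$.

For (b), suppose there are $f\ge\max\{6,e^\ell\}$ such cells. By Lemma 1, we may apply Lemma 2 to all triples of distinct ones, with $\Delta=(fe^{-\ell})^2$. This gives $f^3\lesssim f^2e^\ell$.

For (c), each nearby window is contained in one of $O(\tau)$ fixed windows of length at most $\ell+1$. Apply (W1) and (b). ∎

Call a cell *$h$-periodic* if a shortcut of length at most $h+3$ starts within distance $1$ of it. By Lemma 3(a), there are $\lesssim\varepsilon e^h$ such cells.

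**Lemma 4.** *Consider triangles with $|H|\le h$ and $|D\cap D'|\le\ell$. Given the cells of $H+o$ and $H+o'$, the latter not $h$-periodic, there are $\lesssim e^\ell$ possible cells for $H$.*

*Proof.* If $D$ and $D'$ are nested, use Lemma 3(c).

Otherwise, note that all the windows $H+o$ lie in one fixed window $J$ of length at most $h+1$. It matches $J+\delta$, where $\delta=o'-o$. The possible values of $\delta$ are within distance $2$ of each other, so by (W2) two different values would make the second cell $h$-periodic. Thus $\delta$ is fixed. For the same reason, $J$ has at most $L-1$ positions.

Write $D=[a,b]$ and $D'=[a',b']$, and suppose $a\le a'$ and $b\le b'$; the other order is symmetric. Define a fixed string $y$ by $y[t]=s[t]$ up to the end of the word of $J$, and $y[t]=s[t+\delta]$ afterwards. These two rules agree on the word of $H+o$. The matches of $D$ and $D'$ therefore give
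$$s[t]=y[t+o]\qquad(b\le t\le a'+L-2).$$

So the window $[\min(a',b),b]$, of length at most $\ell$, has the word of a window of $y$ inside $J$. Each such window of $y$ is contained in one of $O(\tau)$ fixed windows of length at most $\ell+1$. Apply Lemma 3(b) to their words. ∎

A *loop* is a triangle in which $D$ is a suffix and $D'$ a prefix of $H$, while $D+o$ is a prefix and $D'+o'$ a suffix of one window $H'$ with $|H'|\ge|H|$. A *seed* is one of the following.

| Seed | Size | Places |
|---|---|---|
| shortcut $I$ | $\lvert I\rvert$ | $I$ |
| triangle | as in Section 2.1 | $H,\ H+o,\ H+o'$ |
| loop | $\lvert H\rvert+\lvert H'\rvert$ | $H,\ H'$ |

**Lemma 5.** *The places of the seeds of size at most $\sigma$ lie in $\lesssim\varepsilon e^\sigma$ tuples of cells.*

*Proof.* Shortcuts are covered by Lemma 3(a). For the other seeds write $d=|D|$, $d'=|D'|$, $h=|H|$, and fix the ceilings of all relevant lengths. "Periodic" refers to $\lceil h\rceil$.

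*Triangles.* If the cell of $H+o'$ is periodic, Lemma 3 gives $\lesssim\varepsilon e^{h+d'+d}$ tuples, which is within the bound.

For the remaining triangles, apply Lemma 2 to the windows of Lemma 1. They satisfy
$$|I_2|\ge d,\qquad|I_3|\ge d',\qquad|I_1|\ge|D\cap D'|,$$
$$|I_1|+|I_2|\ge d+d',\qquad|I_1|+|I_3|\ge d+d'.$$
These inequalities verify the hypothesis of Lemma 2 with $\Delta\lesssim1$. For $J=\{2,3\}$ use Lemma 4. For every other proper subset $J$, use Lemma 3(c) once or twice.

*Loops.* If $d+d'\le h$, the underlying triangle has size $2h\le h+|H'|$, and we are done.

Otherwise, $H+o$ matches its translate by $\pi=h+|H'|-d-d'>0$. By (W2) this gives a shortcut of length $h+\pi$, so there are $\lesssim\varepsilon e^{h+\pi}$ choices for the cells of $H+o$ and $H+o'$. In the nonperiodic case, Lemma 4 multiplies this by $e^{d+d'-h}$, giving $\varepsilon e^{h+|H'|}$. In the periodic case, Lemma 3 gives $\varepsilon e^{h+d'}$ directly. The cell of $H'$ is within $O(\tau)$ of that of $H+o'$. ∎

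### C.2 Defects are rare

Call a position in $\{0,\dots,G-1\}$ *redundant* if its $L$-mer occurs at a smaller position. Place each distinct read at its first occurrence. A *gap* is a maximal window containing no placed read; it may have length zero. Distinct gaps do not meet.

A gap is *ordinary* if it contains no redundant position. Ordinary gaps are vacant, and if $B=1$ all gaps are ordinary.

A *defect* is a set of at most six ordinary gaps, of total length $T$, for which there are a seed and a sequence of at most six further matches with the following properties. Here "near" means within distance $3T$.

* The size of the seed plus the lengths of the further matches is at most $T$.
* The places of the seed are *reached*. Each further match has one window near a place already reached, and its other window is then reached.
* Each of the gaps is near a reached place.

**Lemma 6.** *For $0<\eta\le1$, a sample at rate $(1+\eta)\lambda$ has a defect with probability at most $\kappa_\eta\varepsilon$, where $\kappa_\eta$ depends only on $\eta$.*

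*Proof.* Fix an integer $\tau\ge1$ and consider defects with $\tau-1\le T\le\tau$. Record the cell of each gap and the ceiling of its length. By Lemmas 5 and 3(c), only $\lesssim\varepsilon e^\tau$ records are possible, over all samples.

Given a record, intersect, for each gap, all windows with the recorded cell and rounded length. This gives fixed disjoint windows of total length at least $\tau-13$, all of which must be vacant. The probability of a defect is therefore at most
$$\sum_{\tau\ge1}\kappa\tau^\kappa\,\varepsilon\,e^\tau e^{-(1+\eta)(\tau-13)}\le\kappa_\eta\varepsilon.\qquad∎$$

### C.3 Correctness without defects

Lengths are now counted in positions again. Assume that the sample is rigid and has no defect. We analyze Splice on the ends and starts adjacent to ordinary gaps, with any other gaps supplied as fixed connections of known length. In this subsection "gap" means ordinary gap. By (W2), every gap has length at most $L-1$.

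**Lemma 7.** *Let $D,D'$ have a hull of length at most $L-1$ and match their translates by the same $o\not\equiv0$. If all four windows lie in gaps, then $D$ meets $D'$.*

*Proof.* Otherwise, say $D=[a,b]$ and $D'=[a',b']$ with $b<a'$. Their words together cover $s[b..a'+L-2]$, so positions $b$ and $b+o$ have the same $L$-mer. One of them is redundant and carries no placed read. It then belongs to the gap containing $D$ or $D+o$, which is impossible. ∎

**Lemma 8.** *Let a gap of length $t$ have a prefix of length $d$ that matches a window in a second gap, and a suffix of length $d'$ that matches a window in a third. Then $t>d+d'$, and the first gap is longer than each of the other two.*

*Proof.* The offsets are nonzero because the gaps are distinct. They are unequal by Lemma 7, since otherwise the second and third gaps would meet. So we have a triangle of size $t+\max\{t,d+d'\}$. If either conclusion failed, this would be at most the total length of the three gaps, giving a defect. ∎

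A *chain* is a sequence of $p$ distinct gaps, translated to intervals $[l_i,r_i]$ on a common axis, with $l_i\le l_{i+1}\le r_i\le r_{i+1}$. *Copy $i$* is the genome translated along with gap $i$. We require each *joint* $D_i=[l_{i+1},r_i]$ to have the same word in copies $i$ and $i+1$. The *span* is $[l_1,r_p]$, and
$$\text{total length of the gaps}=|\text{span}|+\sum_i|D_i|.\tag{3}$$

Each joint gives a *short link*, of length $|D_i|$, from the left end of gap $i+1$ to the right end of gap $i$. Switching copies at every joint gives a *long link*, as long as the span, from the left end of gap $1$ to the right end of gap $p$.

By Lemma 8, an interior gap of a chain is longer than both its neighbors. Hence $p\le3$. The same lemma shows that when $p=3$, the two joints do not meet.

**Lemma 9.** *The long link is a shortest link between its endpoints. In particular, the span has length at most $L-1$.*

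*Proof.* A shorter link, of length $d$, matches the prefix of length $d$ of the span in copy $1$ with its suffix of length $d$ in copy $p$.

Suppose $p\ge2$ and $d\ge r_1-l_1$. The prefix then contains $D_1$, so it has the same word in copy $2$. Drop the first interval and extend the second leftwards to $l_1$. The total length falls by $|D_1|$, which pays for $D_1$ as a further match reaching the dropped gap. Apply this reduction, or its mirror image, for as long as possible. There are three outcomes.

* One interval remains. It is a shortcut, and we have a defect.
* Two remain, both longer than $d$. They form a loop, with the shorter interval as hull, provided the offsets are distinct. The offset at the joint is nonzero because the gaps are distinct. The two offsets differ by $|\text{span}|-d$, which lies strictly between $0$ and $G$. Finally, at most one interval was extended, so one of the two windows of length $d$ lies in its gap and the other meets a different gap. The second offset is thus nonzero, and we have a defect.
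* Three remain, with both outer gaps longer than $d$. Lemma 8 now applies cyclically to each gap, and fails for the shortest. ∎

**Lemma 10.** *Let $F,E$ be chains with no common gap. Let $z$ be a window in the span of $F$ containing a joint $D$, read in either copy adjacent to $D$. Let $z'$ be a window in the span of $E$, read in some copy $j$, that lies in gap $j$ or contains a joint adjacent to it. Then $z$ and $z'$ do not match.*

*Proof.* Suppose they do. The two copies adjacent to $D$ give two occurrences of $z$. We claim that $E$ supplies a third.

If $z'$ lies in a gap of $E$, it differs from both occurrences, since they meet gaps of $F$. If $z'$ contains a joint $D'$, it occurs in two copies of $E$. Were these the same two occurrences, Lemma 7 would make $D$ and $D'$ meet, and the chains would share a gap. This proves the claim.

The three occurrences form a triangle with windows $D$ and $z$, of size $2|z|+|D|$. All other joints of $F$ and $E$ serve as further matches. Both spans have length at least $|z|$, so by (3) the gaps of the two chains form a defect. ∎

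**Step 1 builds chains.** We maintain a partition of the gaps into chains, such that the links chosen so far are all the short links and some of the long links. Initially each gap is its own chain.

Suppose the next link has length $d$ and runs from the unused end of a chain $E$ to the unused start of a chain $F$. If $E=F$, it is the long link, by Lemma 9.

Otherwise both long links are still available, so $d$ is at most the length of either span. The new link matches a suffix of the span of $F$, in its last copy, with a prefix of the span of $E$, in its first copy. If either window extended beyond that last or first gap, it would contain a joint, contrary to Lemma 10. So $F$ followed by $E$ is a chain, and the new link is one of its short links.

At the end all long links have been chosen. By (3), the chosen links have the same total length as the gaps.

**Step 2 keeps every joint.** Let $D=[a,b]$ be a joint of a chain $F$. It is marked in the long link, and it is the whole window of its short link. We show that in neither link is it properly nested with a marked window $z$.

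Suppose it is, and let $z$ carry the word of a link of a chain $E$. That word is the word of a window $z'$ in a copy of $E$, where $z'$ is a joint or the span. If $E=F$, comparing lengths shows that the link must be the other short link. Then $F$ has three gaps, and we take $z'$ in the gap not adjacent to $D$.

*Case $z\supsetneq D$.* If $E\ne F$, this contradicts Lemma 10. If $E=F$, then $z'$ is a third occurrence of $z$, as in the proof of that lemma. The resulting triangle has size $2|z|+|D|$, so by (3) the three gaps form a defect.

*Case $z=[x,y]\subsetneq D$.* In either link, $[a,y]$ has the same word as in one of the two copies adjacent to $D$, and $[x,b]$ has the same word as in the other. For the long link this holds because the joints do not meet.

Align $z'$ with $z$. The windows $[a,y]$ and $[x,b]$ around $z'$ then match the two copies. The window $z'$ meets a gap not adjacent to $D$, so it lies in neither occurrence of $D$, and the three offsets are distinct. We obtain a triangle with hull of length $|D|$ and size $2|D|+|z|$.

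If $E=F$, its places reach all three gaps. If $E\ne F$, use the joints other than $D$ as further matches. In both cases (3) gives a defect.

**Steps 3 and 4 recover $s$.** The kept windows of a link are pairwise non-nested, so both their endpoints increase from left to right. Each step therefore deletes letters on the left and appends letters on the right.

The graph is balanced, since it is a union of closed walks. Each short link shares a node with the long link of its chain. So the two reads on either side of any gap lie in one component, the graph is connected, and it has an Euler tour.

Between consecutive reads the tour spells a link, and the total number of appended letters does not depend on the tour. The tour thus joins the pieces between the gaps into one closed walk of length $G$. By rigidity, their order and the link lengths are those of $s$.

### C.4 Completing the proof

Choose $\eta'$ with $(1+\eta')^2=1+\eta$. For an increasing event in finitely many independent bits of bias $p$, one has $\Pr_{p^\gamma}\le(\Pr_p)^\gamma$ for $\gamma\ge1$ [5, Theorem 2.38]. Non-rigidity is increasing in the set of unsampled positions, so at rate $(1+\eta')\lambda$ it has probability at most $\varepsilon^{1+\eta'}$.

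Apply Lemma 6 starting from this rate. A sample at rate $(1+\eta)\lambda$ is rigid and has no defect, except with probability $(1+\kappa_{\eta'})\varepsilon^{1+\eta'}$. This is at most $\varepsilon$ once $\varepsilon\le\varepsilon_0(\eta)$. If $B=1$, all gaps are ordinary, and C.3 proves (a).

For (b), rigidity implies that the reads cover $s$, so $G\le NL$. The redundant positions form $O(k)$ intervals, so only $O(k)$ gaps are not ordinary. Enumerate the following data:

* the length $G$ and the position of one placed read;
* the positions and lengths of the repeats of length at least $L$;
* the two adjacent reads and the length of each non-ordinary gap.

There are $(NL)^{O(k+1)}$ choices. For the correct one, C.3 recovers the position of every placed read. Every other occurrence of a read is related to its first occurrence by one of the enumerated repeats. Copying the reads to these occurrences covers every letter of $s$, so $s$ is on the resulting list. ∎
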